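# Heavy tails can replace the trajectory model: Cox regression with covariates recorded only at the event time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the Cox regression coefficient can be learned when each subject supplies only an event time and the covariate value at that time. The covariate trajectories, their initial law and the baseline hazard are all left unspecified, and we assume only that the mean covariate velocity is bounded. For one covariate, the coefficient is identified whenever the relative risk at entry is heavy-tailed. Within a regular family this condition is also necessary: under a light tail, every value between zero and the truth fits the data exactly. Identification extends to several covariates and covers every nondegenerate Gaussian initial law. We construct an estimator from a data-selected group of high-risk subjects. Whenever it returns an estimate, its Wald regions are asymptotically valid, whatever the initial law. For covariates with exponential tails the minimax rate is exactly $n^{-s/(2s+1)}$, where $s$ is the size of the coefficient along the tail, and the estimator attains it without knowing $s$. For Gaussian tails we determine the rate up to a factor $\log n$.

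## 1 Introduction

The Cox model with a temporal covariate $Z(t)\in\mathbb R^d$ (Cox, 1972; Andersen and Gill, 1982) gives the event time $T$ the intensity
$$\lambda_0(t)\exp\big(b^TZ(t)\big).\tag{1.1}$$
A hospital discharge file records the length of stay and the total charge, but not how the charge accumulated. The observation on one subject is then
$$O=(T,X),\qquad X=Z(T),$$
and the partial likelihood cannot be formed.

Zhang, Zhao and Zheng (2018), building on Zhang and Ringland (2017), proposed to fit (1.1) to such data. They take $Z(t)=Z_0+\int_0^t\dot Z(r)\,dr$, give the conditional mean of $\dot Z$ a parametric form, and reconstruct each path backwards with an ordinary differential equation. Their identification of $b$ uses two further assumptions: $\lambda_0(0)=1$, and $E\exp(c^TZ_0)\neq1$ for $c\ne0$. The first is a real restriction, because (1.1) has no intercept. For Gaussian $Z_0$, the second says that the unobserved initial covariate has mean zero.

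We ask what the data say about $b$ when the parametric model and both assumptions are dropped. Some restriction must remain, since a covariate that is free to move can produce dependence between $X$ and $T$ even when $b=0$. We keep only a growth bound, with an unknown constant, on the mean velocity of the survivors,
$$q(z,t):=E\big(\dot Z(t)\mid Z(t)=z,\ T>t\big).\tag{1.2}$$
This agrees with the function $q$ of Zhang, Zhao and Zheng when the paths solve $\dot Z=q(Z,t)$. Our paths need not be deterministic or Markovian.

The answer depends on the relative risk at entry, $R=\exp(b^TZ_0)$. Call $R$ *heavy-tailed* if $Ee^{rR}=\infty$ for every $r>0$. A subject with a large $R$ fails before the covariate has had time to move, so the terminal measurement is almost a baseline measurement. We show that a heavy tail supplies enough such subjects to identify $b$, while under a light tail their removal can be imitated by a bounded drift. We then turn this into an estimator and determine the best possible rate.

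Earlier treatments of incompletely observed covariates use either a parametric law for the path (Dupuy, Grama and Mesbah, 2006) or measurements taken during follow-up (Cao et al., 2015). Treating an end-of-follow-up value as a baseline covariate is a known source of bias (Wolfe and Strawderman, 1996), which Akhmedov (2026) computes for linear paths. Nickl and Seizilles (2025) study the opposite inverse problem, recovering the dynamics of a diffusion from killing locations when the killing rate is known.

Our argument is a form of identification at infinity (Chamberlain, 1986; Andrews and Schafgans, 1998). It is related in spirit to the use of short durations to remove frailty (Honoré, 1990) and of outliers to remove confounding (Bodik and Thams, 2026). We know of no earlier tail criterion, estimator or minimax rate for the present problem.

Section 2 describes the estimator and Section 3 states the theorems. Section 4 gives examples, and Section 5 discusses limitations. The proofs are in the Appendix.

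## 2 ESTIMATION PROCEDURE

We observe $2n$ independent copies of $O$, split into two halves of size $n$. The first half selects a window and the second estimates $b$ inside it. We allow $T=\infty$, in which case no covariate is recorded and the subject has weight zero.

### 2.1 Likelihood Function

Fix a width $h>0$. For $z\in h\mathbb Z^d$, define the window
$$B_z=\{(t,x):t\ge0,\ t^2+|x-z|^2<h^2\}.$$
Put $w(t,y)=(1-t^2-|y|^2)_+^2$ and
$$Y_i=(X_i-z)/h,\qquad \xi_i=(1,Y_i^T)^T,\qquad W_i=w(T_i/h,Y_i).$$

Let $\sigma(x)=1/(1+e^{-x})$. If covariates were constant, subject $i$ would fail before subject $j$ with odds $\exp(b^T(X_i-X_j))$. Such pairwise comparisons are a standard tool for transformation models (Cheng, Wei and Ying, 1995). We use them inside one window, through the concave function
$$l_n(\beta)=\sum_{i\ne j}W_iW_j\,1\{T_i<T_j\}\log\sigma\big(\beta^T(X_i-X_j)\big).\tag{2.1}$$
Its gradient is $h\sum_{i<j}k_{ij}(\beta)$ and its Hessian is $-h^2H(\beta)$, where
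$$k_{ij}(\beta)=W_iW_j(Y_i-Y_j)\big[1\{T_i<T_j\}-\sigma(\beta^T(X_i-X_j))\big],$$
$$H(\beta)=\sum_{i<j}W_iW_j(Y_i-Y_j)^{\otimes2}\,\sigma'(\beta^T(X_i-X_j)).$$
Let $\hat b$ maximize (2.1), and set
$$\hat V=h^{-2}H(\hat b)^{-1}\Big[\sum_i\Big(\sum_{j\ne i}k_{ij}(\hat b)\Big)^{\otimes2}\Big]H(\hat b)^{-1}.$$
If there is no unique maximizer, put $\hat b=0$. If $\hat V$ is undefined or singular, put $\hat V=I$.

### 2.2 Window Selection

Fix $\mu,\eta\in(0,1]$. Let $N_z$ count the observations of the first half that fall in $B_z$. Call $B_z$ *admissible* if, on the first half,
$$N_z\ge(\log n)^2,\qquad \sum_iW_i\xi_i\xi_i^T\succeq\mu N_zI,\qquad \sum_iW_i1\Big\{T_i\le\frac{\eta h}{\sqrt{N_z}}\Big\}\ge\frac12\sum_iW_i.\tag{2.2}$$
Choose the admissible window with the largest count, breaking ties by a fixed rule, and call this count $\hat N$. Compute $\hat b$ and $\hat V$ from the second half in that window.

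Let $\mathcal A_n$ be the event that an admissible window exists. Outside $\mathcal A_n$ the procedure reports no estimate.

**Remark 2.1.** The bias of the score in a window is controlled by the median event time in that window, which is observable. The last condition in (2.2) compares this quantity with the sampling error. The procedure therefore needs neither a pilot estimate of $b$ nor an estimate of a tail index.

## 3 LARGE SAMPLE PROPERTIES

A *model* consists of an adapted, absolutely continuous process $Z$ and a stopping time $T\in(0,\infty]$ such that $1\{T\le t\}$ has compensator $\int_0^{t\wedge T}\lambda_0(r)e^{b^TZ(r)}dr$. To define (1.2), we require $E\int_0^{t\wedge T}|\dot Z|1\{|Z|\le\rho\}\,dr<\infty$ for all $t,\rho$. The *at-risk measure* is
$$u_t(dx)=P(Z(t)\in dx,\ T>t).$$

### 3.1 Identification

Fix a horizon $\tau\in(0,\infty)$ and an exponent $m\ge0$, and write $\omega(z)=(1+|z|)^m$. We use the following conditions.

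**C1.** $|b|\le L$, and $L^{-1}\le\lambda_0\le L$ on $[0,\tau]$.

**C2.** $|q(z,t)|\le K\omega(z)$ for $t\le\tau$.

**C3.** For every nonconstant affine function $\ell$ there is $\varepsilon>0$ such that
$$E\big[\exp(rR/\omega(Z_0));\,|\ell(Z_0)|\ge\varepsilon\big]=\infty\quad\text{for all }r>0.$$

**C4.** $Z_0$ has a density $p_0$, and for each $\varepsilon>0$ we have $p_0(z)\ge\exp(-e^{\varepsilon|z|})$ for all large $|z|$.

For $d=1$ and $m=0$, C3 says exactly that $R$ is heavy-tailed. In higher dimensions it also asks that the heavy tail not be confined to the vicinity of a hyperplane. With one real covariate and a dummy-coded factor, it holds if $R/\omega(Z_0)$ is heavy-tailed at each level of the factor. Condition C4 is an alternative that does not involve $b$ or $m$. It holds for all nondegenerate Gaussian laws.

**Theorem 3.1.** *Suppose two models satisfy C1 and C2, possibly with different $K$ and $L$, and give the same law to $O$ on $\{T\le\tau\}$. If one of them satisfies C3 or C4, then they have the same $b$, the same law of $Z_0$, and the same $u_t$ for $t\le\tau$. Their baseline hazards agree at almost every $t\le\tau$ with $P(T>t)>0$.*

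The competing model is subject to no tail condition. The next result shows that heavy-tailedness is the right boundary.

**Theorem 3.2.** *Let $d=1$, $b>0$ and $Z(t)=Z_0+at$, with $\lambda_0$ positive and continuous. Let $Z_0$ have density $e^{-V}$, where $V\in C^1$, $\limsup_{z\to-\infty}V'(z)\le0$, and $\lim_{z\to\infty}e^{-bz}V'(z)$ exists in $[0,\infty]$. Then $b$ is identified among all models satisfying C1 and C2 with $m=0$ if and only if $R$ is heavy-tailed.*

*If $R$ is not heavy-tailed, then every $\beta\in[0,b]$ is the coefficient of such a model with exactly the same law of $O$, over the whole time axis.*

### 3.2 Large Sample Properties of $\hat b$

From now on $m=0$, and $d,\tau,K,L,\mu$ are fixed. The tuning parameters $h\le\min(1,\tau/2)$ and $\eta\le1$ may depend on $n$. The next theorem assumes nothing about the law of $Z_0$.

**Theorem 3.3.** *For every sequence of models satisfying C1 and C2:*

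*(1) $1_{\mathcal A_n}\,h\sqrt{\hat N}\,|\hat b-b|=O_P(1)$.*

*(2) If $\eta\to0$, then for every bounded continuous $g$ and $G\sim N(0,I_d)$,*
$$E\Big[1_{\mathcal A_n}\big\{g\big(\hat V^{-1/2}(\hat b-b)\big)-Eg(G)\big\}\Big]\to0.$$

In particular, when $\eta\to0$, the probability of reporting a Wald region of level $1-\alpha$ that misses $b$ is at most $\alpha+o(1)$. This holds uniformly, even over models in which $b$ is not identified.

### 3.3 Optimal Rates

Let $\psi_1(x)=x$ and $\psi_2(x)=x^2/2$. For $j\in\{1,2\}$ and $s>0$, let $\mathcal M_j(s)$ be the class of models satisfying C1, C2 and the following condition.

**C5.** $Z_0$ has a density $p_0$, and there is a unit vector $\zeta$ with $b^T\zeta\ge s$ such that
$$L^{-1}\le p_0(z)\,e^{\psi_j(\zeta^Tz)}\le L\quad\text{whenever }\zeta^Tz\ge0\text{ and }|z-(\zeta^Tz)\zeta|\le2+\sqrt d.$$

Thus the initial law has an exponential or a Gaussian tail along one unknown ray on which the risk increases. Put
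$$r_n=n^{-s/(2s+1)}\quad(j=1),\qquad r_n=\exp\big(-s\sqrt{2\log n}\big)\quad(j=2).$$

**Theorem 3.4.** *(1) Take $h$ fixed if $j=1$, and $h=(\log n)^{-1/2}$ if $j=2$. There is $\mu_0(d,L)>0$ such that, for $\mu\le\mu_0$ and $1/\log n\le\eta\le1$, uniformly over $\mathcal M_j(s)$,*
$$P(\mathcal A_n)\to1,\qquad|\hat b-b|=O_P\big(r_n/(\eta h^2)\big).$$

*(2) For every $K>0$ and every $L\ge L_0(d,s)$ there is $c>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{\bar b}\ \sup_{\mathcal M_j(s)}P\big(|\bar b-b|\ge c\,r_n\big)\ge\tfrac14,$$
*where the infimum is over all estimators based on the $2n$ observations.*

With $\eta$ fixed, the two bounds match for exponential tails in every dimension. The estimator does not use $s$, $\zeta$ or $K$, and it pays no logarithmic price for this. Letting $\eta\to0$ slowly gives asymptotic normality at an arbitrarily small loss in rate. For Gaussian tails the bounds differ by a factor $\log n$, and no polynomial rate is possible over $\mathcal M_2(s)$.

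## 4 Examples

**Example 4.1 (Gaussian entry).** The simulation design of Zhang, Zhao and Zheng (2018) has $Z_0\sim N(0,I_{16})$, constant drift and $b=(1,1,-1,0,\dots,0)^T$. Condition C4 holds. Hence $b$ remains identified when the drift, the mean of $Z_0$ and $\lambda_0(0)$ are all unknown. Condition C5 holds with $j=2$ and $s=\sqrt3$.

**Example 4.2 (Hospital charges).** Zhang and Ringland (2017) take the initial charge to be half-Cauchy, with growth proportional to the current charge. At unit scale, the log charge then has initial density $1/(\pi\cosh z)$ and constant drift. Combine this process with (1.1) and any $b\ne0$. Then C5 holds with $j=1$ and $s=|b|$, and $\hat b$ with fixed $\eta$ converges at rate $n^{-|b|/(2|b|+1)}$.

**Example 4.3 (A light tail).** Let $Z$ be constant in time, with $b=1$, $\lambda_0=1$ and $R\sim\mathrm{Gamma}(k,1)$. The density of $(T,R)$ is $r^ke^{-(1+t)r}/\Gamma(k)$, so $U=X+\log(1+T)$ is independent of $T$. This is the familiar scaling property of gamma frailty (Vaupel, Manton and Stallard, 1979). The same data therefore arise from $b=0$, $\lambda_0(t)=k/(1+t)$ and $Z(t)=U-\log(1+t)$. A fixed covariate with a strong effect cannot be distinguished from a moving covariate with no effect.

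## 5 Remarks and Conclusion

When the entry risk is heavy-tailed, one terminal measurement per subject determines the Cox coefficient under a bound on the mean velocity alone. Under a light tail, an estimate can be entirely a product of the other assumptions made.

### 5.1 Censoring and Rounding

The estimator uses only events before time $h$, so it is unaffected by any censoring after that time. It does need short durations to be recorded precisely, and our results do not cover stays rounded to whole days. We have not studied finite-sample performance. The Gaussian rate suggests that very large samples would be needed in that case.

### 5.2 Open Questions

We prove necessity of the heavy tail only in the one-dimensional family of Theorem 3.2, and we have not closed the logarithmic gap for Gaussian tails. The lower bound also leaves room for faster rates in smaller classes, such as those in which a covariate known to be constant has a nonzero effect.

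## Appendix

### A.1 Preliminaries

Write $u_t(\phi)=\int\phi(t,x)\,u_t(dx)$. Since $Z$ is predictable, the compensator formula gives, for measurable $g\ge0$,
$$E[g(O);T<\infty]=\int_0^\infty\lambda_0(t)\,u_t\big(g\,e^{b^Tx}\big)\,dt.\tag{A.1}$$
In particular, finite event times have no ties.

Let $\phi$ be $C^1$ with compact support. Integrate the derivative of $\phi(r,Z(r))$ from $t$ to $T\wedge t'$ on $\{T>t\}$ and take expectations. For $0\le t\le t'\le\tau$ this gives
$$E[\phi(O);t<T\le t']+u_{t'}(\phi)-u_t(\phi)=\int_t^{t'}u_r\big(\partial_r\phi+q^T\nabla\phi\big)\,dr.\tag{A.2}$$
The same proof applies when $\phi$ is a $C^1$ function of $(t,\Lambda_0(t),x)$, where $\Lambda_0(t)=\int_0^t\lambda_0$.

To construct models in dimension one we use the method of characteristics, as Zhang and Ringland (2017) do. Suppose a positive $C^1$ function $\tilde u$ solves
$$\partial_t\tilde u+\partial_z(v\tilde u)=-\tilde\lambda_0(t)e^{\beta z}\tilde u,\tag{A.3}$$
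where $v$ and $\partial_zv$ are continuous and $v$ is bounded on bounded time intervals. Let $\Phi_t$ be the flow of $v$. Then $\tilde u_t(\Phi_t(z))\Phi_t'(z)$ has logarithmic time derivative $-\tilde\lambda_0(t)e^{\beta\Phi_t(z)}$. Hence subjects who start with density $\tilde u_0$, follow the flow and fail at rate $\tilde\lambda_0e^{\beta z}$ have at-risk density $\tilde u_t$.

### A.2 Proof for Theorem 3.1

Let the first model satisfy C3 or C4, and mark the second with tildes. Suppose that $\delta=\tilde b-b\ne0$.

**(1) An inequality for the initial law.** By (A.1), for almost every $t\le\tau$,
$$u_t=c(t)\,e^{\delta^Tx}\,\tilde u_t,\qquad c=\tilde\lambda_0/\lambda_0.\tag{A.4}$$
For $\phi\in C^1_c(\mathbb R^d)$, (A.1) and (A.2) show that $t\mapsto u_t(\phi)$ is Lipschitz, with derivative $u_t(q^T\nabla\phi-\lambda_0e^{b^Tx}\phi)$. The same holds in the second model.

Choose $\phi_0\in C_c^1$, $\phi_0\ge0$, with positive integral under both initial laws. Near $t=0$, the function $c$ agrees almost everywhere with $u_t(\phi_0)/\tilde u_t(e^{\delta^Tx}\phi_0)$, which is positive and Lipschitz. With this version of $c$, (A.4) holds for all small $t$ by continuity.

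Differentiating $u_t(\phi)=c(t)\tilde u_t(e^{\delta^Tx}\phi)$ gives, for almost every small $t$,
$$\lambda_0(t)\,u_t\Big(\phi\,\big[e^{b^Tx}-c(t)e^{\tilde b^Tx}\big]\Big)=u_t\Big((q-\tilde q)^T\nabla\phi-\big(c'/c+\delta^T\tilde q\big)\phi\Big).$$
Apply C1 and C2 and let $t\downarrow0$ along these times. Since $u_t\to u_0$ weakly,
$$\Big|u_0\big(\phi\,e^{b^Tx}(1-e^{\ell})\big)\Big|\le C\,u_0\big(\omega\,(|\phi|+|\nabla\phi|)\big),\qquad\ell(x)=\delta^Tx+\log c(0),\tag{A.5}$$
where $C$ does not depend on $\phi$.

**(2) The inequality forces a light tail.** We iterate over nested sets, as in proofs of concentration from functional inequalities (Gromov and Milman, 1983). Fix $\varepsilon>0$, and set
$$\rho_0=\min\Big(1,\frac{\varepsilon}{4|\delta|}\Big),\qquad\Theta(z)=\frac{\max(e^{b^Tz},e^{\tilde b^Tz})}{\omega(z)}.$$
Let $|\ell(z)|\ge\varepsilon$. On the ball $|x-z|<2\rho_0$ we have $|\ell|\ge\varepsilon/2$. So $e^{b^Tx}(1-e^{\ell(x)})$ has constant sign there, and its modulus is at least a constant times $\Theta(z)\omega(z)$.

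Put $F_z(\rho)=P(|Z_0-z|<\rho)$. For $\rho_0\le\rho<\rho+\Delta\le2\rho_0$, apply (A.5) to a cutoff that equals one within distance $\rho$ of $z$, vanishes beyond distance $\rho+\Delta$, and has gradient at most $2/\Delta$. This gives
$$F_z(\rho)\le\frac{C_1}{\Delta\,\Theta(z)}F_z(\rho+\Delta),$$
with $C_1$ independent of $z$. Take $\Delta=2C_1/\Theta(z)$ and iterate $\lfloor\rho_0/\Delta\rfloor$ times. We obtain
$$F_z(\rho_0)\le2^{\,1-\rho_0\Theta(z)/(2C_1)}F_z(2\rho_0),$$
which is trivially true also when $\Delta>\rho_0$.

Now let $z$ range over a maximal $\rho_0$-separated subset of $\{|\ell|\ge\varepsilon\}$. The balls of radius $\rho_0$ cover this set, the doubled balls have bounded overlap, and $\Theta$ varies by a bounded factor on each ball. Summing, we find that for every $\varepsilon>0$ there is $r>0$ with
$$E\big[\exp(r\Theta(Z_0));\ |\ell(Z_0)|\ge\varepsilon\big]<\infty.\tag{A.6}$$

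**(3) Conclusion.** Since $\Theta(Z_0)\ge R/\omega(Z_0)$, (A.6) contradicts C3. It also contradicts C4. Indeed, one of $b,\tilde b$ is nonzero, so there is an open cone on which $|\delta^Tz|$ and $\max(b^Tz,\tilde b^Tz)$ both exceed a positive multiple of $|z|$. Under C4 the integral in (A.6) diverges on this cone.

Thus $b=\tilde b$, and (A.4) reads $u_t=c(t)\tilde u_t$. Both measures have mass $P(T>t)$, so $c(t)=1$ for almost every $t$ at which this mass is positive. By continuity, $u_t=\tilde u_t$ for all $t\in[0,\tau]$. ∎

### A.3 Proof for Theorem 3.2

If the limit of $e^{-bz}V'(z)$ is zero, then $V(z)=o(e^{bz})$. So $R$ is heavy-tailed and Theorem 3.1 applies. Otherwise $V'(z)\ge ce^{bz}$ for large $z$. Then $R$ has an exponential moment, and $Ee^{kZ_0}<\infty$ for all $k\ge0$. We construct the competing models in this case.

The true at-risk density is
$$u_t(z)=\exp\big(-V(z-at)-e^{bz}A(t)\big),\qquad A(t)=\int_0^t\lambda_0(r)e^{-ab(t-r)}dr,$$
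and $O$ has density $f=\lambda_0e^{bz}u$. Fix $\beta\in[0,b)$, put $\gamma=b-\beta$, and define
$$g(t)=E\big(e^{\gamma Z(t)}\mid T>t\big),\qquad\tilde u=e^{\gamma z}u/g,\qquad\tilde\lambda_0=g\lambda_0.$$
The function $g$ is positive and $C^1$. Moreover $\tilde\lambda_0e^{\beta z}\tilde u=f$ and $\int\tilde u_t=P(T>t)$. Direct differentiation gives
$$\partial_t\tilde u+a\,\partial_z\tilde u+f=-D\tilde u,\qquad D=\lambda_0e^{bz}-\tilde\lambda_0e^{\beta z}+g'/g-a\gamma.$$
Differentiate the identity $\int\tilde u_t(y+at)\,dy=P(T>t)$, whose right side has derivative $-\int f\,dz$. This shows that $\int D\tilde u\,dz=0$. We may therefore define $\tilde q$ by
$$(\tilde q-a)\,\tilde u_t(z)=\int_{-\infty}^zD\tilde u_t=-\int_z^\infty D\tilde u_t.\tag{A.7}$$
Then (A.3) holds with $v=\tilde q$.

It remains to bound $\tilde q$ on $[0,\tau]\times\mathbb R$ for arbitrary $\tau$. There $|D|\le C(1+e^{bz})$, and
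$$\partial_z\log\tilde u_t=\gamma-V'(z-at)-be^{bz}A(t).$$
For some $z_1>0$, this derivative is at least $\gamma/2$ on $z\le-z_1$ and at most $-c'e^{bz}$ on $z\ge z_1$. Consequently
$$\int_{-\infty}^z\tilde u_t\le\frac2\gamma\tilde u_t(z)\quad(z\le-z_1),\qquad\int_z^\infty e^{by}\tilde u_t(y)\,dy\le\frac{\tilde u_t(z)}{c'}\quad(z\ge z_1).$$
The two expressions in (A.7) now bound $\tilde q$ on the two tails, and continuity bounds it in between. The flow of $\tilde q$, started from $\tilde u_0$, is the required model. ∎

### A.4 Proof for Theorem 3.3

Constants may depend on $d,K,L,\mu$. For a window $B_z$, put
$$\pi=P(O\in B_z),\qquad\nu=n\pi,\qquad\kappa=e^{-b^Tz}/h,\qquad\mathcal E=\Lambda_0(T)e^{b^TX}.$$
Also put $Y_0=(Z_0-z)/h$ and $\xi_0=(1,Y_0^T)^T$.

**Lemma A.1.** *Under C1 and C2 with $m=0$, the following hold for every window.*

*(a) For $t>0$, $E[W;T\le t]\le C\pi(t/h)(1+1/\kappa)$ and $E[W;T>t]\le C\pi\kappa(1+h/t)$.*

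*(b) $|Ek_{12}(b)|\le C\pi^2\kappa$.*

*(c) For $i\in\{1,2\}$, fixed $r>0$ and a fixed polynomial $\chi$,*
$$E[W^i\chi(Y)e^{-r\mathcal E}]=(1+r)^{-1}E[W^i\chi(Y)]+O(\pi\kappa).$$

*(d) $\|E[W\xi\xi^T]-E[w(0,Y_0)\xi_0\xi_0^T]\|\le C\pi\kappa$, and $\pi\le2P(|Y_0|<2)+2^{1-c/\kappa}$.*

*Proof.* For $\rho\le2h$, let $B(\rho)$ be the half-ball of radius $\rho$ about $(0,z)$, and let $\pi(\rho)=P(O\in B(\rho))$. By (A.1),
$$\int_0^\tau u_t(1_{B(\rho)})\,dt\le Ce^{-b^Tz}\pi(\rho).\tag{A.8}$$
Let $\phi\in C^1$ vanish outside $B(\rho)$, and let $D\phi$ be its gradient in $(t,x)$. Then (A.2) with $t'=\tau$ and (A.8) give, for every $t\ge0$,
$$\big|E[\phi(O);T>t]-u_t(\phi)\big|\le C_2e^{-b^Tz}\|D\phi\|_\infty\,\pi(\rho).\tag{A.9}$$
This bounds the error made when terminal values replace current values in a risk set. If $\rho=h$ and $\|D\phi\|_\infty\le C/h$, the bound is $C\pi\kappa$. Write $w_z(t,x)=w(t/h,(x-z)/h)$.

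(a) By (A.9), $u_r(w_z)\le\pi(1+C\kappa)$ for all $r$. Inserting this in (A.1) gives the first bound. For the second, monotonicity in $t$, (A.9) and (A.8) give
$$E[W;T>t]\le\frac1t\int_0^tu_r(w_z)\,dr+C\pi\kappa\le C\pi\kappa(h/t+1).$$

(b) By symmetry,
$$Ek_{12}(b)=2E\big[W_1W_2(Y_1-Y_2)\,\sigma(b^T(X_2-X_1));\,T_1<T_2\big].$$
Condition on $O_1=(t,x)\in B_z$ and apply (A.9) to $O_2$. The total error is at most $C\pi^2\kappa$. By (A.1), the main term is
$$2\int\lambda_0(t)\iint w_z(t,x)w_z(t,x')\,\frac{x-x'}h\,\frac{e^{b^Tx}e^{b^Tx'}}{e^{b^Tx}+e^{b^Tx'}}\,u_t(dx)\,u_t(dx')\,dt.$$
It vanishes because the integrand is antisymmetric in $(x,x')$.

(c) Let $F=w_z^i\,\chi((x-z)/h)$ and $S(t,x)=\Lambda_0(t)e^{b^Tx}$. Apply (A.2) on $[0,\tau]$ to $\phi=F(1-e^{-rS})$, which vanishes at times $0$ and $\tau$. Since $Se^{-rS}$ is bounded,
$$\partial_t\phi+q^T\nabla\phi=r\lambda_0e^{b^Tx}Fe^{-rS}+O(1/h)1_{B_z}.$$
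By (A.1) and (A.8), $E[F(O)(1-e^{-r\mathcal E})]=rE[F(O)e^{-r\mathcal E}]+O(\pi\kappa)$, which is the claim.

(d) The first bound is (A.9) at $t=0$. For the second, apply (A.9) at $t=0$ to a cutoff between $B(\rho)$ and $B(\rho+\Delta)$ with gradient at most $2/\Delta$, where $\Delta=4C_2e^{-b^Tz}$. For $\rho+\Delta\le2h$ this gives
$$\pi(\rho)\le P(|Y_0|<2)+\tfrac12\pi(\rho+\Delta).$$
Iterate $\lfloor h/\Delta\rfloor$ times, starting from $\rho=h$. ∎

**(1) The selected window.** Write $\ell_n=(\log n)^2$. Each point lies in at most $2^d$ windows, so the values of $\nu$ sum to at most $2^dn$. If $\nu<\ell_n/8$, the binomial tail bound gives
$$P(N_z\ge\ell_n)\le(e\nu/\ell_n)^{\ell_n}\le\nu\,2^{1-\ell_n}.$$
Hence, with probability tending to one, no such window is admissible.

There are $O(n)$ other windows. For each of them put $t^\pm=2^{\pm1}\eta h/\sqrt\nu$, and consider the first-half sums of
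$$1_{B_z}(O),\qquad W\xi\xi^T,\qquad W1\{T\le t^+\},\qquad W1\{T>t^-\}.$$
All entries are bounded by one and have variance at most $\pi$. By Bernstein's inequality, each sum is within $\mu\nu/10$ of its mean, except with probability $Ce^{-c\ell_n}$. Let $G_n$ be the event that all these bounds hold and that no window with $\nu<\ell_n/8$ is admissible. Then $P(G_n)\to1$ uniformly over models.

On $G_n$, an admissible window has $\nu/2\le N_z\le2\nu$, so $\eta h/\sqrt{N_z}\in[t^-,t^+]$. By (2.2), it also has $E[W\xi\xi^T]\succeq\mu\pi I/2$ and $E[W;T\le t^+]\ge\mu\pi/4$. Lemma A.1(a) then gives $1+1/\kappa\ge c\sqrt\nu/\eta$. So, for large $n$, every admissible window satisfies
$$\nu\ge\ell_n/2,\qquad E[W\xi\xi^T]\succeq\tfrac12\mu\pi I,\qquad\kappa\sqrt\nu\le C\eta.\tag{A.10}$$

Conversely, there is $c_1>0$ such that, on $G_n$, a window is admissible if
$$\nu\ge2\ell_n,\qquad E[W\xi\xi^T]\succeq2\mu\pi I,\qquad\kappa\sqrt\nu\le c_1\eta.\tag{A.11}$$
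Indeed, $\sum_iW_i\xi_i\xi_i^T\succeq1.9\mu\nu I$ and $0.9\nu\le N_z\le1.1\nu$, which gives the first two conditions in (2.2). By Lemma A.1(a), $\sum_iW_i1\{T_i>t^-\}\le(Cc_1+\mu/10)\nu$. For small $c_1$ this is below $\frac12\sum_iW_i$.

The two halves are independent. It therefore suffices to prove the theorem, with $\nu$ in place of $\hat N$, along an arbitrary deterministic sequence of windows satisfying (A.10). All sums below are over the second half.

**(2) The rate.** Let $g$ be a symmetric kernel with $|g(O_1,O_2)|\le C1_{B_z}(O_1)1_{B_z}(O_2)$, and let $g_1(o)=Eg(o,O)$. The decomposition of Hoeffding (1948) gives
$$\sum_{i<j}g(O_i,O_j)=\binom n2Eg+(n-1)\sum_i\big(g_1(O_i)-Eg\big)+O_P(\nu),\tag{A.12}$$
because the remainder has second moment at most $\binom n2E|g|^2$. Since $|g_1|\le C\pi1_{B_z}$, the middle term is $O_P(\nu^{3/2})$.

Apply this to $U=\sum_{i<j}k_{ij}(b)$. By Lemma A.1(b) and (A.10),
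$$|EU|\le C\eta\nu^{3/2},\qquad U=O_P(\nu^{3/2}).$$
By (A.10) and Chebyshev's inequality, $\sum_iW_i\xi_i\xi_i^T\succeq\mu\nu I/4$ with probability tending to one. On this event, with $\bar Y$ the $W$-weighted mean,
$$\sum_{i<j}W_iW_j(Y_i-Y_j)^{\otimes2}=\Big(\sum_iW_i\Big)\sum_iW_i(Y_i-\bar Y)^{\otimes2}\succeq(\mu\nu/4)^2I.$$
For $|\theta|\le1$, the arguments of $\sigma'$ in the nonzero terms of $H(b+\theta/h)$ are bounded by $2L+2$. Hence $H(b+\theta/h)\succeq c\nu^2I$, and
$$l_n(b+\theta/h)-l_n(b)\le\theta^TU-c\nu^2|\theta|^2/2.$$
By concavity, with probability tending to one the maximizer exists, is unique, and satisfies $h|\hat b-b|\le2|U|/(c\nu^2)=O_P(\nu^{-1/2})$. This proves part (1).

**(3) The limiting variance is nonsingular.** Since $\kappa\to0$, we can identify the limit. Let $Q_{i,n}$ be the image of the measure $\pi^{-1}W^i\,dP$ under $(Y,\mathcal E)$, for $i=1,2$. Every subsequence has a further subsequence along which $hb\to\vartheta$, $\nu^{-2}EH(b)\to H_\infty\succ0$, and the $Y$-marginal of $Q_{i,n}$ converges weakly to a measure $\rho_i$. It suffices to prove part (2) along such a subsequence.

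By Lemma A.1(c) and the continuity theorem for Laplace transforms, $Q_{i,n}\to Q_i=\rho_i\otimes\mathrm{Exp}(1)$ weakly. Within the window, $T_1<T_2$ is equivalent to $\mathcal E_1e^{-hb^TY_1}<\mathcal E_2e^{-hb^TY_2}$. Thus $\pi^{-3}E[k_{12}(b)k_{13}(b)^T]$ is the integral of a bounded function against $Q_{2,n}\otimes Q_{1,n}\otimes Q_{1,n}$. That function is continuous, jointly with its parameter $hb$, outside a null set of the limit measure. The integral therefore converges to $\Gamma=\int\Psi^{\otimes2}dQ_2$, where
$$\Psi(y,t)=\int(y-y')\Big[\exp\big(-te^{\vartheta^T(y'-y)}\big)-\sigma\big(\vartheta^T(y-y')\big)\Big]\rho_1(dy').$$

Suppose $a^T\Gamma a=0$ for some $a\ne0$. Then $a^T\Psi(y,\cdot)\equiv0$ for $\rho_2$-almost every $y$. Comparing $t\to0$ with $t\to\infty$ gives $\int a^T(y-y')\rho_1(dy')=0$. As $\rho_1$ has mass at least $\mu/2$, there is a unit vector $\alpha$ with $\alpha^T(1,y^T)^T=0$ for $\rho_2$-almost every $y$. But (A.10) and the Cauchy–Schwarz inequality give
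$$(\mu\pi/2)^2\le\big(E[W(\alpha^T\xi)^2]\big)^2\le2\pi\,E[W^2(\alpha^T\xi)^2].$$
Dividing by $\pi^2$ and passing to the limit yields a contradiction. So $\Gamma\succ0$.

**(4) Normality.** Let $k_1(o)=E[k_{12}(b)\mid O_1=o]$. After division by $\nu^{3/2}$, the independent summands in (A.12) are $O(\nu^{-1/2})$. Their total covariance tends to $\Gamma$, because $|Ek_{12}(b)|^2=o(\pi^3)$. When $\eta\to0$ the mean of $U$ is negligible, so Lindeberg's theorem gives $\nu^{-3/2}U\to_dN(0,\Gamma)$.

By (A.12) and the Lipschitz continuity of $\sigma'$, $\nu^{-2}H(\beta)\to_pH_\infty$ uniformly on the segment from $b$ to $\hat b$. Expanding the score equation gives
$$h\sqrt\nu\,(\hat b-b)\to_dN(0,H_\infty^{-1}\Gamma H_\infty^{-1}).$$

Finally, put $S_i(\beta)=\sum_{j\ne i}k_{ij}(\beta)$. Conditioning on $O_i$ for the first bound, and using the Lipschitz continuity of $\sigma$ for the second,
$$E\sum_i|S_i(b)-(n-1)k_1(O_i)|^2\le4\nu^2,\qquad\sum_i|S_i(\hat b)-S_i(b)|^2=O_P(\nu^3)\,h^2|\hat b-b|^2=O_P(\nu^2).$$
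The matrix $\nu^{-3}(n-1)^2\sum_ik_1(O_i)^{\otimes2}$ has mean tending to $\Gamma$, and its entries have variance $O(1/\nu)$. Hence $\nu^{-3}\sum_iS_i(\hat b)^{\otimes2}\to_p\Gamma$, and $h^2\nu\hat V\to_pH_\infty^{-1}\Gamma H_\infty^{-1}$. Part (2) follows. ∎

### A.5 Proof for Theorem 3.4

Write $\psi=\psi_j$.

**(1) Upper bound.** For a small constant $c_2>0$, let $x>0$ solve
$$nh^de^{-\psi(x)}=c_2^2\,\eta^2h^2e^{2sx}.$$
For $j=1$ this gives $e^{(2s+1)x}\ge cn$. For $j=2$ it gives $x=\sqrt{2\log n}+O(1)$. In both cases $e^{-sx}=O(r_n)$.

Let $z$ be a grid point nearest to $x\zeta$, and put $\varpi=h^de^{-\psi(x)}$. Then $\kappa\le Ce^{-sx}/h$. Both $1/\kappa$ and $n\varpi$ grow faster than any power of $\log n$.

For large $n$, the ball of radius $2h$ about $z$ lies in the tube of C5. On this ball $p_0e^{\psi(x)}$ is bounded above and below by constants depending only on $d$ and $L$; for $j=2$ this uses $hx\le2$. Lemma A.1(d) therefore gives, for large $n$,
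$$c_3\varpi\le\pi\le C_3\varpi,\qquad E[W\xi\xi^T]\succeq c_3\varpi I,$$
where $c_3,C_3$ depend only on $d$ and $L$.

Take $\mu_0=c_3/(2C_3)$. Since $\kappa\sqrt\nu\le Cc_2\eta$, the window satisfies (A.11) when $c_2$ is small enough. On $G_n$ it is admissible, and so $\hat N\ge\nu/2\ge c\,\eta^2h^2e^{2sx}$. Theorem 3.3(1) completes the proof of part (1).

**(2) Lower bound.** As in lower bounds for tail indices (Hall and Welsh, 1984), we build two models whose observed laws differ essentially only in the far tail. It suffices to treat $d=1$. For larger $d$, append independent, time-constant standard normal coordinates with zero coefficients.

Fix a positive $C^1$ density $p_0$ that is proportional to $e^{-\psi}$ on $[0,\infty)$ and satisfies $p_0(z)\ge c/(1+z^2)$ for $z\le0$. Put
$$x=\frac{\log n}{2s+1}\ \ (j=1),\qquad x=\sqrt{2\log n}\ \ (j=2),\qquad M=\frac{2\log n}s,\qquad\delta=c_0e^{-sx}=c_0r_n,$$
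where $0<c_0\le Ks^2/2$. For large $n$ we have $x\le M$ and $\delta(x+M)\le1$. Also $\delta M^2\to0$.

*The first model* has coefficient $s$, baseline hazard $1$ and initial density $p_0$. Subjects above $-M$ do not move, and the others move left at speed $K$. On $(-M,x)$ the at-risk density is $u_t(z)=p_0(z)\exp(-te^{sz})$, and $O$ has density $f=e^{sz}u$.

*The second model* has coefficient $s+\delta$ and baseline hazard $e^{-\delta x}$, so its hazard is $e^{sz+\delta(z-x)}$. Its initial density is
$$p_0\ \text{ on }(x,\infty),\qquad e^{\delta(x-z)}p_0\ \text{ on }(-M,x],\qquad c_np_0\ \text{ on }(-\infty,-M].$$
The middle interval gains mass $O(\delta M)$, while the left interval originally has mass at least $c/M$. So the normalizing factor $c_n$ tends to one.

Subjects above $x$ do not move, and subjects at or below $-M$ move left at speed $K$. In between they follow the velocity field
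$$v(t,z)=-\frac1{\tilde u_t(z)}\int_z^x\big(e^{\delta(x-y)}-1\big)f(t,y)\,dy,\qquad\tilde u_t(z)=e^{\delta(x-z)}u_t(z).$$
We have $\partial_t\tilde u=-e^{\delta(x-z)}f$ and $\partial_z(v\tilde u)=(e^{\delta(x-z)}-1)f$. Therefore
$$\partial_t\tilde u+\partial_z(v\tilde u)=-f=-e^{sz+\delta(z-x)}\tilde u.$$
The field $v$ is $C^1$, nonpositive, and zero at $z=x$, so backward characteristics from $(-M,x)$ stay in that interval. By the argument following (A.3), $\tilde u_t$ is the at-risk density there. Thus *the two models give $O$ the same density on $\{-M<X<x\}$, at all times.*

We next check the speed. For $y\ge z$ we have $u_t(y)/\tilde u_t(z)\le p_0(y)/p_0(z)$, so
$$|v(t,z)|\le2\delta\int_z^x(x-y)e^{sy}\frac{p_0(y)}{p_0(z)}\,dy.$$
For $z\ge0$, $p_0$ is decreasing, and the bound is at most $2\delta e^{sx}/s^2\le K$. For $-M\le z<0$, put $s'=\min(s,1/2)$. The bound is then at most
$$C\delta M^3e^{(s-s')x}\int e^{s'y}p_0(y)\,dy=O(M^3e^{-s'x})\to0.$$
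The second baseline hazard lies in $[1/e,1]$, and on $[0,\infty)$ the second initial density lies between $p_0$ and $ep_0$. Hence both models belong to $\mathcal M_j(s)$ for $L\ge L_0(d,s)$ and large $n$.

It remains to bound $\mathsf H^2=\int(\sqrt{dP}-\sqrt{d\tilde P})^2$ for one observation. Two exponential laws with rate ratio $e^r$ have $\mathsf H^2=2-2/\cosh(r/2)\le r^2/4$. So the region $\{X>x\}$ contributes at most
$$\frac{\delta^2}4\int_x^\infty(z-x)^2p_0(z)\,dz\le C\delta^2e^{-\psi(x)}\le\frac{Cc_0^2}n.$$
In either model, a subject accumulates hazard at most $e^{-sM}/(sK)=O(n^{-2})$ below $-M$. Thus $\{T<\infty,X\le-M\}$ has probability $O(n^{-2})$ in both. The two remaining regions of finite event times have equal masses in the two models, so the probabilities of $\{T=\infty\}$ differ by $O(n^{-2})$.

Altogether $2n\mathsf H^2\le Cc_0^2+o(1)\le1/4$ for small $c_0$ and large $n$. The laws of the two samples are then at total variation distance at most $1/2$, so every test between them errs with probability at least $1/4$ under one of them (Tsybakov, 2009, Chapter 2). Their coefficients differ by $\delta$. Every estimator therefore has error at least $\delta/2$ with probability at least $1/4$ in one of the two models. ∎

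## References

Akhmedov, I. (2026). Least-false Cox coefficients under affine follow-up contamination: exact continuous- and grouped-time benchmarks. arXiv:2609.28872.

Andersen, P. K. and Gill, R. D. (1982). Cox's regression model for counting processes: a large sample study. *Annals of Statistics* 10, 1100–1120.

Andrews, D. W. K. and Schafgans, M. M. A. (1998). Semiparametric estimation of the intercept of a sample selection model. *Review of Economic Studies* 65, 497–517.

Bodik, J. and Thams, N. (2026). Extreme proxies for causal identification: deconfounding with outliers. arXiv:2610.34002.

Cao, H., Churpek, M. M., Zeng, D. and Fine, J. P. (2015). Analysis of the proportional hazards model with sparse longitudinal covariates. *Journal of the American Statistical Association* 110, 1187–1196.

Chamberlain, G. (1986). Asymptotic efficiency in semi-parametric models with censoring. *Journal of Econometrics* 32, 189–218.

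Cheng, S. C., Wei, L. J. and Ying, Z. (1995). Analysis of transformation models with censored data. *Biometrika* 82, 835–845.

Cox, D. R. (1972). Regression models and life-tables. *Journal of the Royal Statistical Society B* 34, 187–220.

Dupuy, J.-F., Grama, I. and Mesbah, M. (2006). Asymptotic theory for the Cox model with missing time-dependent covariate. *Annals of Statistics* 34, 903–924.

Gromov, M. and Milman, V. D. (1983). A topological application of the isoperimetric inequality. *American Journal of Mathematics* 105, 843–854.

Hall, P. and Welsh, A. H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. *Annals of Statistics* 12, 1079–1084.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics* 19, 293–325.

Honoré, B. E. (1990). Simple estimation of a duration model with unobserved heterogeneity. *Econometrica* 58, 453–473.

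Nickl, R. and Seizilles, F. (2025). Inferring diffusivity from killed diffusion. arXiv:2503.14978.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer.

Vaupel, J. W., Manton, K. G. and Stallard, E. (1979). The impact of heterogeneity in individual frailty on the dynamics of mortality. *Demography* 16, 439–454.

Wolfe, R. A. and Strawderman, R. L. (1996). Logical and statistical fallacies in the use of Cox regression models. *American Journal of Kidney Diseases* 27, 124–129.

Zhang, X. and Ringland, J. (2017). Stochastic process model and health data: a full maximum likelihood method to hospital charge and length of stay data. arXiv:1701.04423.

Zhang, X., Zhao, X. and Zheng, Y. (2018). A novel approach to estimate the Cox model with temporal covariates and application to medical cost data. arXiv:1802.00665.
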